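# IMPLICIT B-DIFFERENTIABILITY BY PROJECTION AND CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robinson showed that a regular solution of a generalized equation over a polyhedral convex set extends to a locally unique Lipschitzian implicit function, provided the data are Lipschitzian and have a partial derivative in the unknown that is continuous at the base point. If the data also have a Bouligand derivative in the parameter, then so does the implicit function, and this derivative solves a linear generalized equation over a cone. We give a short proof of the whole theorem. It uses only nearest-point projection, the mean value inequality and the contraction principle. It needs no earlier implicit-function theorem and no structure theorem for polyhedra.

AMS Subject Classifications: 90C33, 90C31, 49J53

Key Words: Generalized equations, strong regularity, Bouligand derivative, reduction lemma, projection

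## SIGNIFICANCE AND EXPLANATION

Robinson's theorem reduces the first-order sensitivity analysis of many equilibrium models to the solution of one linear problem with constraints. The usual proofs draw on the duality theory of polyhedra and on general perturbation theorems. The proof given here starts from the definitions and can be presented in a single lecture.

## 1. Introduction.

We consider the generalized equation

$$0\in f(p,x)+\partial\psi_K(x). \tag{1.1)(p}$$

Here $f:\Pi\times\Omega\to\mathbb R^n$, where $\Pi$ is open in a normed linear space $P$ and $\Omega$ is open in $\mathbb R^n$. The set

$$K=\{x\in\mathbb R^n\mid \langle b_i,x\rangle\le\beta_i,\ i=1,\dots,m\}$$

is polyhedral, and $\partial\psi_K(x)$ is its normal cone at $x$.

Robinson [9] proved that, under suitable continuity assumptions on $f$ and $f_x$, a regular solution $x_0$ at $p=p_0$ extends to a Lipschitzian solution function $x(p)$. Kyparisis [7] studied the directional derivatives of that function. In [12, Th. 3.2] Robinson then showed that $x(\cdot)$ has a Bouligand derivative (B-derivative) at $p_0$ when $f(\cdot,x_0)$ has one, and gave a formula for it. His proof calls on the implicit-function theorem of [9], a lemma on faces of polyhedra [11, Lemma 3.5], the upper Lipschitz continuity of polyhedral multifunctions [10], and a sum formula for partial B-derivatives.

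The simplest later treatment we know is that of Dontchev and Rockafellar [2, Secs. 2B and 2E]. They combine a general implicit-function theorem with the *reduction lemma* [2, Lemma 2E.4], which locally replaces $K$ by a cone $T$. Their proof of that lemma passes to polar cones and rests on the Minkowski–Weyl theorem. The more recent proof of Hang, Jung and Sarabi [5, Th. 3.1], which covers polyhedral functions, represents normals by multipliers and verifies two inclusions separately. See also [13] for a short proof of the lemma on faces.

Our aim is to prove all of [12, Th. 3.2], including existence, uniqueness and Lipschitz continuity, without this machinery. There are two savings. First, we prove only the easy half of the reduction lemma, which needs just the fact that $K$ has finitely many normal cones. The other half then follows from existence and uniqueness of projections. Polar cones, multipliers, Farkas' lemma and the Minkowski–Weyl theorem therefore drop out. Second, we make the reduction *before* constructing $x(\cdot)$. The linearized problem then has a solution operator $S$ that is Lipschitzian on the whole space, and one equation, $x=S(-r(p,x))$, gives both the implicit function and its derivative.

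The statements below are known, and the individual ideas have precedents. The local formula for the projection onto a polyhedron can be found in [4, Sec. 4.1], and its infinitesimal form in Haraux [6]. That nearby solutions stay in one face is a theme of [11], [1] and [13], and finiteness arguments for it appear in [2], [3] and [5]. Closest to our Section 2 is the work of Drusvyatskiy and Lewis [3, Prop. 3.15, Ex. 4.3 and Sec. 6], who relate this property to the local equality of two projections and derive reduction results from it in much greater generality. Parametrizing the pairs $(x,u)$ by $x+u$ is Minty's device [8]. The scaling in Section 3 comes from [12, Prop. 3.1], and the contraction is adapted from [9]. Our contribution is to strip these ideas down and order them so that the general theory around them is no longer needed.

Section 2 treats projections and the reduction to a cone. Section 3 contains the theorem and its proof.

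## 2. Review of projections, and reduction to a cone.

Let $C\subset\mathbb R^n$ be nonempty, closed and convex. For $x\in C$ the normal cone is the closed set

$$\partial\psi_C(x)=\{u\mid\langle u,c-x\rangle\le0\ \text{ for all } c\in C\},$$

and for $x\notin C$ it is empty. By convexity it suffices to test points $c$ near $x$, so two such sets that agree near $x$ have the same normal cone there.

We use the projection theorem in the following form: *every $z\in\mathbb R^n$ can be written in exactly one way as $z=x+u$ with $u\in\partial\psi_C(x)$.* The point $x$ is the point of $C$ nearest to $z$.

**PROPOSITION 2.1:** *Let $K$ be polyhedral and suppose $-a\in\partial\psi_K(0)$. Let $T$ be the tangent cone at $0$ to $K_0:=\{x\in K\mid\langle a,x\rangle=0\}$. Then there is $\delta>0$ such that, whenever $\|x+u\|<\delta$,*

$$u-a\in\partial\psi_K(x)\iff u\in\partial\psi_T(x). \tag{2.1}$$

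*Proof:* Near any point of $K$, the inequalities that are inactive there can be ignored. Hence $K_0$ agrees near $0$ with the closed convex cone

$$\{v\mid\langle a,v\rangle=0,\ \ \langle b_i,v\rangle\le0\text{ whenever }\beta_i=0\},$$

which is therefore $T$. For the same reason, the cone $\partial\psi_K(x)$ at $x\in K$ depends only on which inequalities are active at $x$. So $K$ has finitely many normal cones, each of them closed. We can thus choose $\delta>0$ so that

(i) $K_0$ and $T$ agree in the open ball of radius $\delta$ about $0$, and

(ii) every normal cone of $K$ at distance less than $\delta$ from $-a$ contains $-a$.

Fix $z$ with $\|z\|<\delta$. Apply the projection theorem to $z-a$ and $K$, and to $z$ and $T$. It shows that each side of (2.1) holds for exactly one pair $(x,u)$ with $x+u=z$. It is therefore enough to prove that the left side implies the right.

Suppose $u-a\in\partial\psi_K(x)$. Testing with $c=0$, and using $-a\in\partial\psi_K(0)$, we get $\langle u,x\rangle\ge\langle a,x\rangle\ge0$. Hence

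$$\|x\|^2+\|u\|^2\le\|x+u\|^2<\delta^2 .$$

Since $\|u\|<\delta$, (ii) gives $-a\in\partial\psi_K(x)$. Testing this with $c=0$ gives $\langle a,x\rangle\le0$, so $x\in K_0$. For every $c\in K_0$ we now have

$$\langle u,c-x\rangle=\langle u-a,c-x\rangle\le0 .$$

Thus $u\in\partial\psi_{K_0}(x)$. Since $\|x\|<\delta$, this cone equals $\partial\psi_T(x)$ by (i). This proves Proposition 2.1.

## 3. The implicit function and its B-derivative.

A function $g$ defined near $p_0\in P$ has the *B-derivative* $Dg(p_0)$ if $Dg(p_0)$ is a positively homogeneous function on $P$ and

$$g(p_0+w)=g(p_0)+Dg(p_0)(w)+o(\|w\|).$$

We write $D_pf(p_0,x_0)$ for the B-derivative of $f(\cdot,x_0)$ at $p_0$.

Let $x_0$ solve (1.1)($p_0$), and suppose the partial Fréchet derivative $f_x(p_0,x_0)$ exists. Put

$$a=f(p_0,x_0),\qquad A=f_x(p_0,x_0),$$

and let $T$ be the tangent cone at $x_0$ to the face $\{x\in K\mid\langle a,x-x_0\rangle=0\}$. Following [12], we call $x_0$ *regular* if there are neighborhoods $U$ of $x_0$ and $V$ of $0$ such that, for each $y\in V$, the inclusion

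$$y\in a+A(x-x_0)+\partial\psi_K(x) \tag{3.1}$$

has exactly one solution $s(y)$ in $U$, and $s$ is Lipschitzian on $V$. Let $\lambda>0$ be a Lipschitz constant for $s$.

In the proofs we translate so that $p_0=0$ and $x_0=0$. Then $s(0)=0$. Proposition 2.1, with $u=y-Ax$, shows that *for $(y,x)$ near $(0,0)$, (3.1) is equivalent to*

$$y\in Ax+\partial\psi_T(x). \tag{3.2}$$

**PROPOSITION 3.1:** *If $x_0$ is regular, then (3.2) has exactly one solution $x=S(y)$ for every $y\in\mathbb R^n$. The function $S$ is positively homogeneous and has Lipschitz constant $\lambda$.*

*Proof:* Since $T$ is a cone, the set of pairs $(y,x)$ satisfying (3.2) is invariant under multiplication by $t>0$. Given $y$, the pair $(ty,s(ty))$ is near $(0,0)$ for small $t$. It therefore satisfies (3.2), and so does $(y,s(ty)/t)$. This gives existence.

If $(y,x)$ and $(y',x')$ satisfy (3.2), then for small $t$ their multiples by $t$ satisfy (3.1) and lie in $V\times U$. Hence $tx=s(ty)$ and $tx'=s(ty')$, so $\|x-x'\|\le\lambda\|y-y'\|$. This gives uniqueness and the Lipschitz bound. Homogeneity follows from the invariance, and Proposition 3.1 is proved.

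We can now prove Robinson's theorem. Its hypothesis (c) is implicit in [12], where $D_pf(p_0,x_0)$ appears in the derivative formula. The example $K=\mathbb R^n$, $f(p,x)=x-\varphi(p)$ shows that (c) cannot be omitted.

**THEOREM 3.2:** *Let $K$ be polyhedral, let $f:\Pi\times\Omega\to\mathbb R^n$ be Lipschitzian, and let $(p_0,x_0)\in\Pi\times\Omega$. Assume that:*

*a. $f_x$ exists on $\Pi\times\Omega$ and is continuous at $(p_0,x_0)$;*

*b. $x_0$ is a regular solution of (1.1)($p_0$).*

*Then there are neighborhoods $N_p$ of $p_0$ and $N_x$ of $x_0$ such that, for each $p\in N_p$, (1.1)(p) has exactly one solution $x(p)$ in $N_x$. The function $x(\cdot)$ is Lipschitzian on $N_p$. Assume also that:*

*c. $D_pf(p_0,x_0)$ exists.*

*Then for each $w\in P$ the inclusion*

$$0\in f_x(p_0,x_0)v+D_pf(p_0,x_0)(w)+\partial\psi_T(v) \tag{3.3}$$

*has exactly one solution $v=v_L(w)$, and $v_L$ is the B-derivative of $x(\cdot)$ at $p_0$.*

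*Proof:* Let $L$ be a Lipschitz constant for $f$, and put

$$r(p,x)=f(p,x)-a-Ax .$$

Both $r$ and $r_x=f_x-A$ vanish at $(0,0)$ and are continuous there. The inclusion (1.1)(p) is (3.1) with $y=-r(p,x)$. By the equivalence of (3.1) and (3.2), for $(p,x)$ near $(0,0)$ it holds exactly when

$$x=S(-r(p,x)). \tag{3.4}$$

Choose a neighborhood $N_p\subset\Pi$ of $0$ and a closed ball $N_x\subset\Omega$ of radius $\rho>0$ about $0$ so that, on $N_p\times N_x$, this equivalence holds and $\|r_x\|\le1/(2\lambda)$. Then shrink $N_p$ so that $\|r(p,0)\|\le\rho/(2\lambda)$ on it.

Fix $p\in N_p$. By the mean value inequality, the map $x\mapsto S(-r(p,x))$ has Lipschitz constant $\frac12$ on $N_x$. As $S(0)=0$, it moves the center by at most $\rho/2$, so it maps $N_x$ into itself. By the contraction principle it has exactly one fixed point $x(p)$ in $N_x$, and $x(0)=0$. For $p,q\in N_p$, (3.4) gives

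$$\begin{aligned}
\|x(p)-x(q)\|&\le\lambda\|r(p,x(p))-r(p,x(q))\|+\lambda\|r(p,x(q))-r(q,x(q))\|\\
&\le\tfrac12\|x(p)-x(q)\|+\lambda L\|p-q\| .
\end{aligned}$$

Thus $x(\cdot)$ has Lipschitz constant $2\lambda L$.

Now assume (c), and write $B=D_pf(0,0)$. By Proposition 3.1, the unique solution of (3.3) is $v_L(w)=S(-B(w))$, and $v_L$ is positively homogeneous. For $w\in N_p$, (3.4) and the mean value inequality give

$$\begin{aligned}
\|x(w)-v_L(w)\|&\le\lambda\|r(w,x(w))-r(w,0)\|+\lambda\|r(w,0)-B(w)\|\\
&\le\lambda\|x(w)\|\sup_{0\le t\le1}\|r_x(w,tx(w))\|+\lambda\|f(w,0)-a-B(w)\| .
\end{aligned}$$

The first term is $o(\|w\|)$, because $\|x(w)\|\le2\lambda L\|w\|$ and $r_x$ tends to $0$ at $(0,0)$. The second is $o(\|w\|)$ by (c). Hence $Dx(0)=v_L$, and Theorem 3.2 is proved.

The argument uses neither compactness nor dimension. It remains valid, word for word, when $\mathbb R^n$ is replaced by a real Hilbert space and $K$ is defined by finitely many continuous linear inequalities.
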